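# Sharp Contraction Threshold for Stationary Points of Soft Bellman Residual Minimization with Weighted $L_p$-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the soft Bellman operator contracts in a weighted $L_p$-norm, global minimizers of the Bellman residual are quasi-optimal, and the known guarantee improves with $p$. Gradient descent, however, only finds stationary points. We determine how much contraction they need. For every $p\in(1,\infty)$ we identify a threshold $\beta_p$ such that all stationary points are quasi-optimal at contraction rates below $\beta_p$. At every rate above it, arbitrarily bad local minima can occur even when the optimal Q-function is representable. The threshold equals $\sqrt{2/3}$ at $p=2$ and decreases strictly to $1/3$ as $p\to\infty$. For every $p$, projected value iteration tolerates strictly larger rates. We also give a modified update that works at every rate below one, and show that its error constant is optimal, as $p\to\infty$, among methods that evaluate the residual and its Jacobian subexponentially many times.

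## I. INTRODUCTION

Large Markov decision processes (MDPs) are commonly solved within a linear class of Q-functions, by projected value iteration (PVI) or by Bellman residual minimization. Yang, Lim and Lee [1] recently proposed minimizing the soft Bellman residual in a weighted $L_p$-norm, a method they call PSBRM. For large $p$, the soft Bellman operator contracts in this norm at some rate $\kappa<1$. The error of a global minimizer is then at most $(1+\kappa)/(1-\kappa)$ times the best approximation error. They conclude that a large $p$ is preferable, and that PSBRM avoids the instability which the $L_p$ projection causes in PVI.

The objective is nonconvex, however, and it is minimized by gradient descent. We therefore ask how much contraction is needed for the guarantee to hold at the points that gradient descent can reach. The answer is a sharp threshold, and for worst-case guarantees it reverses both conclusions.

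### A. Related Works

The closest work besides [1] is that of Lee and Yang [2]. For $p=2$, they characterize the stationary points and prove that gradient descent approaches stationarity. With function approximation, their quasi-optimality bounds concern global minimizers or a neighborhood of the solution, and they note that general stationary points are difficult to assess. Li et al. [3] study when a small $L_p$ residual implies a small error, and Petrik and Zilberstein [4] show that global residual minimization is NP-hard. Neither result gives a condition under which all stationary points are accurate.

Other methods obtain global guarantees in different senses. Van der Laan and Kallus [5] stabilize soft fitted Q-iteration by changing the weights and annealing the temperature, provided the approximation error is small along the annealing path. Approximate linear programming [6], [7] exploits the convexity of the Bellman inequality, as Section V does. It bounds a weighted $L_1$ error by a max-norm approximation error, whereas our bounds use the same prescribed norm on both sides.

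Several of our techniques have known origins. Pairing a pointwise inequality with an extremal tree follows Burkholder [8]. Baird [9] mixed residual gradients and semi-gradients in a fixed proportion, and switching between two directions goes back to Polyak [10]. Our lower bound uses a resisting oracle [11], nearly orthogonal features [12], and state aliasing [13].

### B. Contributions

First, we identify the threshold $\beta_p$, prove quasi-optimality of all stationary points below it, and construct counterexamples at every rate above it. Only the boundary case $\kappa=\beta_p$ is left open. Next, we show that PVI remains accurate strictly beyond $\beta_p$, and that $\beta_p$ decreases for $p\ge2$. We then give an update that works for every $\kappa<1$, and determine the best constant attainable from subexponentially many residual evaluations as $p\to\infty$. Finally, we exhibit the failure on an MDP with six states.

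## II. PRELIMINARIES

### A. Notation

Let $1<p<\infty$ and $q=p/(p-1)$. For a positive probability vector $w\in\mathbb R^n$, we write
$$\|x\|=\|x\|_{p,w}=\Big(\sum_iw_i|x_i|^p\Big)^{1/p},\qquad \langle x,y\rangle=\sum_iw_ix_iy_i,\qquad W=\operatorname{diag}(w).$$
Inequalities, powers, $x_\pm=\max(\pm x,0)$ and $\psi(x)=|x|^{p-1}\operatorname{sgn}x$ are understood componentwise. The feature matrix $\Phi\in\mathbb R^{n\times d}$ has full column rank, and $Q_\theta=\Phi\theta$.

### B. Markov decision process

The MDP has finite state and action sets, $n=|\mathcal S||\mathcal A|$, transition matrix $P$, reward $R$, and discount $\gamma\in(0,1)$. Ergodicity is not assumed. For $\lambda>0$, the soft Bellman operator is
$$F_\lambda Q=R+\gamma PV_Q,\qquad V_Q(s)=\lambda\ln\sum_ae^{Q(s,a)/\lambda}.$$
It is smooth, monotone and componentwise convex. Its fixed point is $Q_\lambda^*$.

### C. Definitions and lemmas

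The residual, the PSBRM objective and the error are
$$\delta_\theta=F_\lambda Q_\theta-Q_\theta,\qquad f_p(\theta)=\tfrac1p\|\delta_\theta\|^p,\qquad \mathcal E(\theta)=\|Q_\theta-Q_\lambda^*\|.$$
Let $\bar\theta$ minimize $\mathcal E$, and put $\varepsilon=\mathcal E(\bar\theta)$.

We say that $F_\lambda$ has *rate* $\kappa\in(0,1)$ if $\|F_\lambda Q-F_\lambda Q'\|\le\kappa\|Q-Q'\|$ for all $Q,Q'$. By [1], the number $\gamma_{p,w}=\gamma(nw_{\max}/w_{\min})^{1/p}$ is a rate whenever it is below one.

**Lemma 1.** *Let $F_\lambda$ have rate $\kappa$.*

1. *$\|(F_\lambda Q-F_\lambda Q')_\pm\|\le\kappa\|(Q-Q')_\pm\|$.*
2. *$(1-\kappa)\mathcal E(\theta)\le\|\delta_\theta\|\le(1+\kappa)\mathcal E(\theta)$ and $(1-\kappa)\|(Q_\lambda^*-Q_\theta)_+\|\le\|(\delta_\theta)_+\|$.*
3. *If $h=Q-Q'$, $u=F_\lambda Q-F_\lambda Q'$ and $v=\nabla F_\lambda(Q)h$, then $u\le v$ and $\|u_-\|^p+\|v_+\|^p\le\kappa^p\|h\|^p$.*

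*Proof.* Monotonicity gives $(F_\lambda Q-F_\lambda Q')_+\le F_\lambda(\max(Q,Q'))-F_\lambda Q'$, whose norm is at most $\kappa\|(Q-Q')_+\|$. Exchanging $Q$ and $Q'$ completes item 1. Item 2 follows from $Q_\lambda^*-Q_\theta=(F_\lambda Q_\lambda^*-F_\lambda Q_\theta)+\delta_\theta$ and the triangle inequality. In item 3, convexity gives $u\le v$. Item 1 gives $\|u_-\|\le\kappa\|h_-\|$ and, through difference quotients, $\|v_+\|\le\kappa\|h_+\|$. ∎

The next lemma transfers examples from the hard maximum to any temperature.

**Lemma 2.** *Fix $P,\Phi,w,\gamma,\lambda$ and $\theta^\circ$. For $r>0$, choose the reward so that $Q_\lambda^*=rQ_{\theta^\circ}$. As $r\to\infty$, uniformly in $\theta$,*
$$\delta_{r\theta}/r\to\delta^0_\theta:=\gamma P\big(\max_aQ_\theta-\max_aQ_{\theta^\circ}\big)-(Q_\theta-Q_{\theta^\circ}).$$
*Suppose that $f^0=\frac1p\|\delta^0\|^p$ has a smaller minimum over a compact set $\Omega\not\ni\theta^\circ$ than over its boundary. Then, for large $r$, $f_p$ has a local minimizer in $r\Omega$, whose error tends to infinity with $r$.*

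*Proof.* Take $R=rQ_{\theta^\circ}-\gamma PV_{rQ_{\theta^\circ}}$ and use $0\le V_Q-\max_aQ\le\lambda\ln|\mathcal A|$. It follows that $r^{-p}f_p(r\,\cdot)\to f^0$ uniformly on $\Omega$, so its minimum over $\Omega$ is eventually interior. ∎

## III. Stationary points of soft Bellman residual minimization in $L_{p,w}$

### A. Threshold and quasi-optimality

As $Q_\theta$ moves away from $Q_\lambda^*$, some residuals must grow. Others can shrink when the greedy action at a successor state changes. The following two functions measure these competing effects.

**Definition 3 (Contraction Threshold).** Let
$$a_p(\kappa)=(\kappa^{-q}-1)^{p-1},\qquad b_p(\kappa)=\max\frac{(l+x)^{p-1}(m-x)}{l^p+m^p-\kappa^p|x|^p},\tag{1}$$
where the maximum is over $l,m\ge0$, not both zero, and $-l\le x\le m$. The threshold $\beta_p$ is the solution in $(0,1)$ of $a_p(\kappa)=b_p(\kappa)$.

The ratio in (1) is scale invariant, and its denominator is at least $(1-\kappa^p)(l^p+m^p)$. Hence $b_p$ is positive, continuous and nondecreasing on $[0,1)$. Since $a_p$ decreases strictly from $\infty$ to $0$, the solution exists and is unique.

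**Lemma 4.** *Let $a_*=a_p(\beta_p)$. For $l,m\ge0$, $y,z\in[-l,m]$ and $x\in\mathbb R$,*
$$\psi(x-y)(x-z)\ge a_*\big(\beta_p^p|x|^p-l^p-m^p\big).$$

*Proof.* Suppose that $x$ is at distance $t>0$ from $[-l,m]$. The left side is then at least $t^p$, and $|x|\le t+(l^p+m^p)^{1/p}$. Hölder's inequality gives
$$|x|^p\le\big(1+a_*^{-1/(p-1)}\big)^{p-1}\big(t^p+a_*(l^p+m^p)\big)=\frac{t^p+a_*(l^p+m^p)}{a_*\beta_p^p},$$
which proves this case.

If $x\in[-l,m]$, the right side is nonpositive, so we may assume that $x$ lies strictly between $y$ and $z$. If $y<x<z$, the left side is at least $-(l+x)^{p-1}(m-x)$, and the claim follows from $b_p(\beta_p)\le a_*$. If $z<x<y$, negate $x,y,z$ and exchange $l$ with $m$. ∎

**Theorem 5.** *Let $F_\lambda$ have rate $\kappa<\beta_p$. Then every stationary point $\theta$ of $f_p$ satisfies*
$$\|Q_\theta-Q_\lambda^*\|_{p,w}\le\frac{1+\beta_p}{\beta_p-\kappa}\,\min_{\theta'}\|Q_{\theta'}-Q_\lambda^*\|_{p,w}.$$

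*Proof.* Define $h,u,v$ as in Lemma 1 with $Q=Q_\theta$ and $Q'=Q_{\bar\theta}$, and write $\bar\delta=\delta_{\bar\theta}$. Since $\delta_\theta=\bar\delta+u-h$,
$$\nabla f_p(\theta)^\top(\theta-\bar\theta)=\langle\psi(h-u-\bar\delta),\,h-v\rangle.$$
Put $l=u_-+\bar\delta_-$ and $m=v_++\bar\delta_+$. Because $u\le v$, both $u+\bar\delta$ and $v$ lie between $-l$ and $m$. Minkowski's inequality and Lemma 1 give
$$(\|l\|^p+\|m\|^p)^{1/p}\le\kappa\|h\|+\|\bar\delta\|\le\kappa\|h\|+(1+\kappa)\varepsilon.$$
Applying Lemma 4 in each coordinate yields
$$\nabla f_p(\theta)^\top(\theta-\bar\theta)\ge a_*\Big(\beta_p^p\|h\|^p-\big(\kappa\|h\|+(1+\kappa)\varepsilon\big)^p\Big).$$
At a stationary point the left side vanishes, so $\|h\|\le(1+\kappa)\varepsilon/(\beta_p-\kappa)$. The result follows from $\mathcal E(\theta)\le\|h\|+\varepsilon$. ∎

The objective is coercive and continuously differentiable. Gradient descent with the Armijo rule therefore has bounded iterates and stationary limit points. Below the threshold, it attains the bound of Theorem 5 asymptotically from every initialization.

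### B. Sharpness of the threshold

**Theorem 6.** *Let $\beta_p<\kappa<1$, $\lambda>0$ and $0<\gamma<2^{-1/p}\kappa$. There are MDPs with two actions, together with weights $w$ and two features, such that $F_\lambda$ has rate $\kappa$, $\varepsilon=0$, and $f_p$ has a local minimizer with arbitrarily large error.*

*Proof.* Since $a_p(\kappa)<b_p(\kappa)$, continuity provides $l,m>0$ and a nonzero $x\in(-l,m)$ with
$$G:=(l+x)^{p-1}(m-x)-a_p(\kappa)\big(l^p+m^p-\kappa^p|x|^p\big)>0.$$
Let $\mu=m$ if $x>0$, and $\mu=l$ otherwise. Put
$$\omega=(\gamma/\kappa)^p<\tfrac12,\qquad c=\kappa^q,\qquad \pi_0=(\kappa|x|/\mu)^p\in(0,1).$$

*Construction.* Fix a large integer $N$. We build a tree that ends in one absorbing terminal state, where both features vanish. The first feature of a state-action pair $i$ is denoted by $\phi_i$. The second feature is the indicator of the idle pairs below.

- An *idle* pair has $\phi_i=0$ and moves to the terminal state.
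- A *chain* consists of pairs $i_0,\dots,i_N$. For $j<N$, the pair $i_j$ moves to a new state whose actions are $i_{j+1}$ and an idle pair, with $\phi_{i_{j+1}}=c\phi_{i_j}/\gamma$. The pair $i_N$ moves to the terminal state.
- A *fork* is a pair with $\phi_i=tx$ for some $t>0$. It moves to two new states with probabilities $\pi_0$ and $1-\pi_0$. In each, the two actions have first features $tm/\gamma$ and $-tl/\gamma$. In the first state, the action whose feature has the sign of $x$ is the next fork. The other three actions start chains.

The root state has a fork with $t=1$ and an idle pair, both of weight one. After $N$ forks, the pair that would be the next fork moves to the terminal state.

If a nonterminal state $s$ is entered from $i$, both of its actions receive weight $\omega w_iP(s|i)$. Since $2\omega<1$, a large common weight on the two terminal actions ensures
$$\omega\sum_iw_iP(s|i)\le w(s,a)\quad\text{for all }(s,a).\tag{2}$$
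Normalizing $w$ affects none of the conclusions. By Jensen's inequality,
$$|F_\lambda Q-F_\lambda Q'|^p(i)\le\gamma^p\sum_sP(s|i)\sum_a|Q-Q'|^p(s,a).$$
Together with (2), this shows that $F_\lambda$ has rate $\kappa$ for every reward.

*Masses.* Call $w_i|\phi_i|^p$ the mass of $i$. The choice of $\pi_0$ gives $w_it^p=1$ at every fork, so each fork has mass $|x|^p$. Its four successor pairs have total mass $\kappa^{-p}(l^p+m^p)$. Its three chains therefore start with total mass
$$M=\kappa^{-p}\big(l^p+m^p-\kappa^p|x|^p\big).$$
Each step of a chain multiplies the mass by $(c/\kappa)^p=c$.

*Residuals.* We apply Lemma 2 with $\theta^\circ=(-1,-K)$. Suppose that $\theta_1\ge0$ and that no idle action is greedy at $\theta$ or $\theta^\circ$. Then
$$-\delta^0_\theta(i)=\begin{cases}t\big((l+x)-(m-x)\theta_1\big)&\text{at a fork},\\ (1-c)\phi_i(1+\theta_1)&\text{at a nonfinal chain pair},\\ \theta_2+K&\text{at an idle pair},\\ \phi_i(1+\theta_1)&\text{otherwise}.\end{cases}$$
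Thus $f^0(\theta)=g(\theta_1)+c'|\theta_2+K|^p$, where $c'>0$ and $g$ is coercive and independent of $K$.

Each fork contributes $-(l+x)^{p-1}(m-x)$ to $g'(0)$. Its chains contribute
$$M\Big((1-c)^p\sum_{j<N}c^j+c^N\Big)\le M\big(\kappa^pa_p(\kappa)+c^N\big).$$
Consequently $g'(0)\le N(-G+Mc^N)+|x|^p$, which is negative for large $N$.

Choose $\Theta>0$ with $g(\Theta)>g(0)$, and then $K>1+(1+\Theta)\max_i|\phi_i|$. The residual formula holds on $\Omega=[0,\Theta]\times[-K-1,-K+1]$, and the minimum of $f^0$ over $\Omega$ is smaller than over its boundary. Lemma 2 completes the proof. ∎

### C. Comparison with projected value iteration

Let $\Gamma$ be the metric projection onto the range of $\Phi$ in $\|\cdot\|_{p,w}$. PVI is the iteration $Q_{k+1}=\Gamma F_\lambda Q_k$. Although $\Gamma$ can be expansive, this costs less contraction than the nonconvexity of $f_p$ does.

**Proposition 7.** *For every $p$ there is $\beta_p'>\beta_p$, with $\beta'_p\ge1/2$ and $\beta_2'=1$, such that at every rate $\kappa<\beta'_p$,*
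$$\limsup_{k\to\infty}\|Q_k-Q_\lambda^*\|\le\frac{1+\beta_p'}{\beta_p'-\kappa}\,\varepsilon.$$

*Proof.* Let $\beta'_p$ be the largest constant such that $\beta_p'\|\Gamma y\|\le\|y\|$ for all $n,w,\Phi,y$. Since $\|\Gamma y-y\|\le\|y\|$, it is at least $1/2$, and orthogonality gives $\beta'_2=1$. As $\Gamma$ commutes with translation by $Q_{\bar\theta}$,
$$\beta_p'\|Q_{k+1}-Q_{\bar\theta}\|\le\|F_\lambda Q_k-Q_{\bar\theta}\|\le\kappa\|Q_k-Q_{\bar\theta}\|+(1+\kappa)\varepsilon.$$
This gives the error bound.

It remains to show that $\beta_p'>\beta_p$. Let $b_p^0$ be the maximum in (1) restricted to $m=0$. At a restricted maximizer, raising $m$ increases the numerator to first order and the denominator only by $m^p$. Hence $b_p^0<b_p$, and by continuity $b_p^0(\beta)\le a_p(\beta)$ for some $\beta>\beta_p$.

For $z=0$, $l=y_-$ and $m=y_+$, the proof of Lemma 4 uses only $b_p^0$. It therefore gives
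$$\psi(x-y)\,x\ge a_p(\beta)\big(\beta^p|x|^p-|y|^p\big).$$
The vector $x=\Gamma y$ satisfies $\langle\psi(x-y),x\rangle=0$. Summing over coordinates yields $\beta\|\Gamma y\|\le\|y\|$. ∎

In particular, for $\beta_p<\kappa<\beta'_p$, PVI converges geometrically to $Q_\lambda^*$ on the instances of Theorem 6.

## IV. Limiting analysis of the threshold

The quasi-optimality constant of [1] improves monotonically with $p$. The threshold moves in the unfavorable direction.

**Theorem 8.** *We have $\beta_2=\sqrt{2/3}$. The function $p\mapsto\beta_p$ is strictly decreasing on $[2,\infty)$, and $\lim_{p\to\infty}\beta_p=1/3$.*

*Proof.* The identity
$$l^2+m^2-x^2-2(l+x)(m-x)=(l-m+x)^2$$
shows that $b_2\equiv1/2$, with maximizer $(l,m,x)=(1,1,0)$. Hence $\beta_2^2=2/3$.

Maximizing the numerator of (1) over $x$ and using $(l+m)^p\le2^{p-1}(l^p+m^p)$ gives
$$b_p(0)=\frac{(2p-2)^{p-1}}{p^p},\qquad b_p(0)\le b_p(\kappa)\le\frac{b_p(0)}{1-\kappa^p}.\tag{3}$$
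Thus $b_p(\kappa)^{1/p}\to2$, while $a_p(\kappa)^{1/p}\to1/\kappa-1$. This proves the limit.

For monotonicity, fix $2\le p<p'$ and $\kappa=\beta_p$. For fixed $\kappa$, the quantity $a_p(\kappa)^{1/p}=\kappa^{-1}(1-\kappa^q)^{1/q}$ strictly decreases with $p$. It therefore suffices to show $b_{p'}(\kappa)^{1/p'}\ge b_p(\kappa)^{1/p}$. We claim that some maximizer in (1) satisfies
$$l+x\ge m-x,\qquad \kappa|x|\le\min(l,m).\tag{4}$$

Assume (4), and write $\nu^p=l^p+m^p-\kappa^p|x|^p$. The first inequality makes $(l+x)^{1-1/p}(m-x)^{1/p}$ nondecreasing in $p$. By the second, $l^p$ and $m^p$ lie between $\kappa^p|x|^p$ and $\nu^p$, and the two pairs have equal sums. Convexity of $t^{p'/p}$ gives $l^{p'}+m^{p'}-\kappa^{p'}|x|^{p'}\le\nu^{p'}$. The required comparison follows.

For $p=2$, the maximizer $(1,1,0)$ satisfies (4). Hence $\beta_p^2<2/3$ for all $p>2$.

Now let $p>2$ and take any maximizer. Its numerator is positive. Also $l,m>0$, because raising either from zero improves the ratio. The reflection $(l,m,x)\mapsto(m,l,-x)$ exchanges $l+x$ and $m-x$, so maximality forces the first inequality of (4). With $m=1$, the first-order conditions give
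$$l^{p-1}=1-\kappa^p\psi(x),\qquad (p-1)(1-x)=(l+x)\,l^{p-1}.\tag{5}$$
If $x<0$, then $l\ge1+2|x|$, so $l^{p-1}\ge1+(2|x|)^{p-1}$, contradicting (5). If $x=0$, then (4) holds.

If $0<x<1$, put $z=x^{p-1}$. Then $l\ge l^{p-1}=1-\kappa^pz\ge1-x$, and (5) yields
$$-\ln z\ge(p-1)(1-x)\ge1-\tfrac23z.$$
The function $\frac23z-\ln z$ decreases on $(0,1]$ and is below one at $z=2/3$. Hence $z<2/3$. Since $\kappa^{p-1}+\kappa^p\le\kappa+\kappa^2<3/2$, we obtain $(\kappa x)^{p-1}<1-\kappa^pz=l^{p-1}$. As $\kappa x<1=m$, this proves (4). ∎

For the exponent $p=80$ used in [1], the bounds (3) give $\beta_{80}\approx0.353$.

## V. Algorithms beyond the threshold

We now allow any use of the residual and its Jacobian. A *$\zeta$-evaluation* at $\theta$ returns a vector $\hat\delta$ and a matrix $\hat J$ such that
$$\|\hat\delta-\delta_\theta\|\le\zeta,\qquad\|(\hat J-\nabla_\theta\delta_\theta)\xi\|\le\zeta\|\Phi\xi\|\quad\text{for all }\xi.$$
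Both PSBRM and PVI access the MDP only through such evaluations. Put
$$C=\frac{1+\kappa}{1-\kappa},\qquad D=\frac{1+C^2}{2}=\frac{1+\kappa C}{1-\kappa},\qquad D_p=(C^p+D^p)^{1/p},\qquad\zeta'=\frac{\zeta}{1-\kappa}.$$

### A. Sign-switching descent

The positive part of the residual is convex in $\theta$, so we use its gradient. For the negative part, we use a semi-gradient. With $\eta_\pm=\|\hat\delta_\pm\|$, define
$$E=\max\Big\{\frac{\eta_+}{1+\kappa},\ \eta_--\frac{\kappa\eta_+}{1-\kappa}\Big\},\qquad g=\begin{cases}\frac1{1+\kappa}\hat J^\top W(\hat\delta_+/\eta_+)^{p-1}&\text{if }E=\frac{\eta_+}{1+\kappa},\\[2pt] \Phi^\top W(\hat\delta_-/\eta_-)^{p-1}&\text{otherwise},\end{cases}$$
and set $g=0$ if $E=0$.

**Lemma 9.** *Let $F_\lambda$ have rate $\kappa$. Then $\mathcal E(\theta)\le D_pE+\zeta'$, and for all $\theta'$,*
$$E+g^\top(\theta'-\theta)\le\mathcal E(\theta')+\zeta'+\zeta\|\Phi(\theta'-\theta)\|.$$

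*Proof.* We have $\eta_+\le(1-\kappa)CE$ and $\eta_-\le(1-\kappa)DE$, so Lemma 1 gives the first claim. For the second, assume $E>0$. Let $v=(\hat\delta_\pm/\eta_\pm)^{p-1}$ be the vector used in $g$. It is nonnegative, and $\|v\|_{q,w}=1$.

In the first case, convexity gives
$$\langle v,\delta_\theta+\nabla_\theta\delta_\theta(\theta'-\theta)\rangle\le\langle v,\delta_{\theta'}\rangle\le(1+\kappa)\mathcal E(\theta').$$
The claim follows from $\langle v,\hat\delta\rangle=\eta_+$ and the evaluation tolerances.

In the second case, pair $v$ with
$$Q_{\theta'}-Q_\lambda^*=\Phi(\theta'-\theta)-\delta_\theta-(F_\lambda Q_\lambda^*-F_\lambda Q_\theta).$$
Lemma 1 gives $\mathcal E(\theta')\ge g^\top(\theta'-\theta)+\eta_--\zeta-\kappa(\eta_++\zeta)/(1-\kappa)$, as required. ∎

**Algorithm 1 (Sign-Switching Descent).**

1. Set $\theta_0=0$ and choose $\alpha\in(0,1)$.
2. For $k=0,\dots,T$, compute $(E_k,g_k)$ at $\theta_k$ and set $\theta_{k+1}=\theta_k-\frac\alpha8E_kg_k$.
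3. Return the iterate $\hat\theta$ with the smallest $E_k$.

**Theorem 10.** *Let $F_\lambda$ have rate $\kappa<1$. Suppose that $\chi^{-1}\|\xi\|_2\le\|\Phi\xi\|\le\|\xi\|_2$ for all $\xi$, and that $\zeta\le\alpha/(2D_p+2)$. Then*
$$\mathcal E(\hat\theta)\le\zeta'+D_p\max\Big\{\frac{\varepsilon+\zeta'}{1-\alpha},\ \frac{8\chi\|Q_\lambda^*\|}{\alpha}\exp\Big(-\frac{\alpha^2T}{32\chi^2(D_p+1)^2}\Big)\Big\}.$$

*Proof.* By Lemma 9, we may assume $\varepsilon+\zeta'<(1-\alpha)E_k$ for all $k\le T$. Let $\xi_k=\theta_k-\bar\theta$. Then $\|\Phi\xi_k\|\le\mathcal E(\theta_k)+\varepsilon\le(D_p+1)E_k$, and Lemma 9 gives $g_k^\top\xi_k\ge\alpha E_k/2$. Since $\|\hat J\xi\|\le(1+\kappa+\zeta)\|\Phi\xi\|$, we also have $\|g_k\|_2\le2$. Therefore
$$\|\xi_{k+1}\|_2^2\le\|\xi_k\|_2^2-\frac{\alpha^2E_k^2}{16}\le\Big(1-\frac{\alpha^2}{16\chi^2(D_p+1)^2}\Big)\|\xi_k\|_2^2.$$
Finally, $E_T\le4\|\xi_T\|_2/\alpha$ and $\|\xi_0\|_2\le\chi\|Q_{\bar\theta}\|\le2\chi\|Q_\lambda^*\|$. The first claim of Lemma 9 finishes the proof. ∎

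By John's theorem, every $d$-dimensional norm is within a factor $\sqrt d$ of a Euclidean norm. A change of basis, which needs no evaluations, thus gives $\chi\le\sqrt d$. Up to logarithms, $O(dD_p^2/\alpha^2)$ evaluations then suffice.

### B. Optimality of the constant

Global minimizers achieve the constant $C$, whereas Algorithm 1 achieves $(1+C^2)/2$ as $p\to\infty$. This loss is unavoidable. In this subsection, $C$ and $D$ are evaluated at $\kappa=\gamma$.

**Theorem 11.** *Fix $\gamma\in(0,1)$, $\lambda,\zeta>0$ and $\tau\in(0,1/6)$. Let $\rho=\tau/D$ and $d\ge24/\rho^2$. There is a finite family of MDPs, with common rewards and $d$ common features, that has the following property for uniform $w$ and every $p$ with $n^{1/p}\le1+\tau$. For every randomized algorithm making $T$ $\zeta$-evaluations, some member of the family and some admissible answers force*
$$\mathcal E(\hat\theta)\ge(1-6\tau)D\,\varepsilon>0$$
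*with probability at least $1-32(T+1)\rho^{-2}e^{-\rho^2d/8}$.*

*Proof. Hidden directions.* Say that $\theta$ *exposes* $z\in\{\pm1\}^d$ if $|z^\top\theta|>\rho d\|\theta\|_\infty$. Draw $N=\lfloor e^{\rho^2d/8}/4\rfloor$ independent uniform sign vectors, and let $k=\lfloor4/\rho^2\rfloor+1$.

If some $\theta$ exposes $k$ of them, then a signed sum of these $k$ vectors has $\ell_1$-norm above $k\rho d$. For a fixed signed sum, this norm has mean at most $d\sqrt k\le k\rho d/2$. McDiarmid's inequality and a union bound give total probability at most $(2N)^ke^{-k\rho^2d/8}\le2^{-k}$. By Hoeffding's inequality, some pair has $|z^\top z'|>\rho d$ with probability at most $1/16$. Fix an outcome $\mathcal Z$ for which neither event occurs.

*The family.* There is one MDP for each $y\in\mathcal Z$. Every action is a copy of one of the moves below, where $z\in\mathcal Z$, $v\in\{\pm e_1,\dots,\pm e_d\}$ and $r>0$. The last column lists the optimal Q-values for the hard maximum.

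| Move | Feature | Reward$/r$ | Next state | Value$/r$ for $z\ne y$; for $z=y$ |
|---|---|---|---|---|
| $U_z^+$ | $(C-1)z/d$ | $\gamma+1$ | $u_z^+$ if $z=y$, else $u_z^-$ | $1$; $C$ |
| $U_z^-$ | $(C-1)z/d$ | $\gamma-1$ | $u_z^+$ if $z=y$, else $u_z^-$ | $-1$; $C-2$ |
| $O_v$ | $\tau v$ | $0$ | $o$ | $0$ |
| $B_{z,v}$ | $2\tau v-Dz/d$ | $-(1-\gamma)D$ | $h_{z,y}$ | $-1$; $-D$ |

Let $M=\lceil24d(1+\lambda)/\zeta\rceil$. Every state has $2dM^2+2dM+1$ actions.

- The state $u_z^\pm$ offers only copies of $U_z^\pm$. The state $o$ offers every $O_v$ and nothing else.
- For $z\ne z'$, the state $h_{z,z'}$ offers $M^2$ copies of each $B_{z,v}$, $M$ copies of each $O_v$, and one copy of $U_{z'}^+$.
- The state $h_{z,z}$ offers only the moves $B_{z,v}$, with at least $M^2$ copies of each.

The listed values satisfy the Bellman equation because $(1-\gamma)C=1+\gamma$ and $(1-\gamma)D=1+\gamma C$. Take $r\ge\lambda\ln|\mathcal A|/(\tau(1-\gamma))$, so that $Q_\lambda^*$ is within $\tau r$ of them. Comparing the table with $\theta=ry$ gives $\varepsilon\le(1+4\tau)r$. The moves $U_z^\pm$ share a feature and differ in soft value by $2r$, so $\varepsilon\ge r/(1+\tau)$.

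*A common answer.* Define a reference answer at $\theta$ by replacing the action list of each $h_{z,y}$ with $M^2$ copies of each $B_{z,v}$ and $M$ copies of each $O_v$. Since $u_z^+$ and $u_z^-$ have the same features, this answer does not depend on $y$.

If $\theta$ does not expose $y$, then
$$Q_\theta(U_y^+)\le\tau\|\theta\|_\infty=\max_vQ_\theta(O_v)\le\max_vQ_\theta(B_{y,v}).\tag{6}$$
Hence the true and reference lists each extend a common sublist by actions that increase $\sum_ae^{Q_\theta/\lambda}$ by a fraction at most $\eta=3d/M$. For $z\ne y$, this sublist is the reference list. For $z=y$, it consists of $M^2$ copies of each $B_{y,v}$.

Each extension changes the soft maximum by at most $\lambda\eta$ and the Boltzmann distribution by at most $2\eta$ in $\ell_1$. The residual error is thus at most $2\lambda\eta\le\zeta$. The Jacobian error is at most $4\eta\|\Phi\xi\|_\infty\le\zeta\|\Phi\xi\|$. We may therefore return the reference answer whenever $y$ is not exposed, and the exact answer otherwise.

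*Conclusion.* Fix the algorithm's randomness and run it on the reference answers. Its queries and its output expose at most $4(T+1)/\rho^2$ elements of $\mathcal Z$. For every other $y$, the actual run is identical. In that case (6) gives $Q_{\hat\theta}(B_{y,v})\ge0$ for some $v$, so
$$\mathcal E(\hat\theta)\ge\frac{(D-\tau)r}{1+\tau}\ge(1-6\tau)D\varepsilon.$$
Averaging over $y$ and the randomness, and using $N\ge e^{\rho^2d/8}/8$, proves the claim. ∎

On this family, $\gamma_{p,w}\to\gamma$ as $p\to\infty$, and $\|Q_\lambda^*\|=O(D\varepsilon)$. Theorems 10 and 11 therefore match in the limit, with optimal constant $(1+\gamma^2)/(1-\gamma)^2$. The lower bound holds at any positive tolerance, with an action set that grows as $\zeta\to0$. It does not cover methods that inspect individual transitions or apply $F_\lambda$ outside the function class.

## VI. EXAMPLE

Theorem 6 uses nonuniform weights, for which $\gamma_{p,w}$ can greatly exceed the true rate. The same failure occurs with uniform weights, six states, two actions and one feature.

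The states $s_+$ and $s_-$ are absorbing, with features $(1,1)$ and $(-1,-1)$. The state $s_0$ has features $(1,-1)$, and its actions lead to $s_+$ and $s_-$, respectively. In the other three states, every action has feature $x$ and leads to $s_0$. Apply Lemma 2 with $\theta^\circ=-1$. For $\theta\ge0$, the vector $|\delta^0_\theta|$ contains six copies of each of
$$(1-\gamma)(1+\theta)\qquad\text{and}\qquad|(\gamma+x)-(\gamma-x)\theta|.$$

First take $x=\gamma(1-2/p)$. The right derivative of $f^0$ at zero has the sign of
$$(1-\gamma)^p-(2\gamma)^p(p-1)^{p-1}/p^p.$$
For every $\gamma>1/3$, this is negative when $p$ is large. Lemma 2, applied on a long interval $[0,\Theta]$, then gives an arbitrarily bad local minimizer. Since $\gamma_{p,w}=12^{1/p}\gamma$, the limiting threshold $1/3$ is also sharp for the rate used in [1].

Next take $x=0$ and $\gamma>1/2$. At $\theta=0$, the two magnitudes are $1-\gamma$ and $\gamma$. For $\theta$ slightly above $(2\gamma-1)/\gamma$, they are strictly below $\gamma$ and $1-\gamma$, respectively. These comparisons persist for the soft residual when $r$ is large. Consequently, every objective $\sum_i\ell(|\delta_\theta(i)|)$ with $\ell$ continuous, strictly increasing and unbounded has a local minimizer in $(0,\infty)$, although the exact solution is $\theta=-r$. At that minimizer, the greedy action at $s_0$ is the wrong one. This covers the Huber loss and every $p$, including the setting $\gamma=0.95$, $p=80$ of [1], where $\gamma_{p,w}\approx0.98$.
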